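# One Constraint Away from PSPACE: Quantified Ord-Horn Extensions of x = y ⇒ x ≥ z

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rydval, Semanišinová and Wrona proved that the quantified constraint satisfaction problem for $(\mathbb Q;\,x=y\Rightarrow x\ge z)$ is in P, and that adding any Ord-Horn relation not preserved by the operation $\pi\pi$ makes it coNP-hard. For every added Ord-Horn relation $R$, we determine how the complexity depends on the number $k$ of constraints that use $R$. The answer involves a new binary operation, $\mathrm{ray}$. If $R$ is not preserved by $\mathrm{ray}$, the problem is PSPACE-complete already for $k=1$. In particular, one occurrence of the mirror image $x=y\Rightarrow x\le z$ takes it from P to PSPACE-completeness. If $R$ is preserved by $\mathrm{ray}$, the problem stays in coNP for logarithmic $k$. More precisely, it is then in P for all $k$, coNP-complete for all $k\ge1$, or equivalent to evaluating quantified Boolean circuits with $\Theta(k)$ existential variables. We also extend the coNP-hardness, with $k=1$, to all temporal relations not preserved by $\pi\pi$.

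## 1 Introduction

An instance of the quantified constraint satisfaction problem $\mathrm{QCSP}(\mathfrak B)$ is a sentence built from atomic formulas by conjunction and both quantifiers. The task is to decide whether it holds in the structure $\mathfrak B$. A relation or structure is *temporal* if it is first-order definable in $(\mathbb Q;<)$, and every temporal QCSP lies in PSPACE. For structures definable from equality alone, Zhuk, Martin and Wrona [13] completed the classification begun in [1]. They proved PSPACE-hardness for the relation $\mathrm D$ defined by $x=y\Rightarrow x=z$.

A temporal relation is *Ord-Horn* (OH) [10] if it is defined by a conjunction of clauses
$$E\Rightarrow u\ge l\qquad\text{or}\qquad E\Rightarrow\bot ,$$
where the *body* $E$ is a possibly empty conjunction of equalities. We call clauses of the second kind *negative*. A clause is *local* if it has the form $(x=y_1\wedge\dots\wedge x=y_m)\Rightarrow x\ge z$ with $m\ge0$.

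### 1.1 The relation M⁺

Let $\mathrm M^+$, $\mathrm M^-$ and $\mathrm M^-_<$ be defined by
$$x=y\Rightarrow x\ge z,\qquad x=y\Rightarrow x\le z,\qquad x=y\Rightarrow x<z .$$
Rydval, Semanišinová and Wrona located $\mathrm M^+$ on the tractability border within OH. Their results use the operation $\pi\pi$ from [3], which preserves $\mathrm M^+$.

**Theorem 1** ([11, Theorem 3]). *The QCSP of every OH structure preserved by $\pi\pi$ is in P.*

**Theorem 2** ([11, Lemma 27]). *If $R$ is OH and not preserved by $\pi\pi$, then $\mathrm{QCSP}(\mathbb Q;\mathrm M^+,R)$ is coNP-hard.*

They remark that the PSPACE-hardness proof for $\mathrm D$ nearly works for $\mathrm M^+$. They also note that their coNP-hardness gadget needs only one constraint beyond $\mathrm M^+$. That constraint uses an auxiliary relation, whose definition may contain several copies of $R$. These remarks raise the question of how many $R$-constraints separate $\mathrm M^+$ from each level of hardness.

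Following Jonsson, Lagerkvist and Osipov [8], we call the $R$-constraints *alien*. We write $\mathrm{QCSP}_k(R)$ for $\mathrm{QCSP}(\mathbb Q;\mathrm M^+,R)$ restricted to instances with at most $k$ alien constraints. The bound $k$ may depend on the length $N$ of the instance.

The paper [8] treats alien constraints without universal quantifiers, a setting in which all of OH is tractable. Related distances from tractable classes of quantified Boolean formulas are studied in [6, 7]. In particular, [6] proves PSPACE-hardness for a quantified disjunction of four Horn formulas. Such a disjunction is not available when $R$ is OH, because the whole instance, including its alien constraint, is then Horn.

### 1.2 Contributions

By a *QBF* we mean a prenex quantified Boolean sentence whose matrix is an arbitrary circuit. The operation $\mathrm{ray}$ (Definition 7) is a monotone binary operation on $\mathbb Q$ that is injective except on one half-line. Our first result limits how far Theorem 2 can be improved when few alien constraints are allowed.

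**Theorem 3.** *Let $R$ be an $r$-ary OH relation preserved by $\mathrm{ray}$. An instance of $\mathrm{QCSP}(\mathbb Q;\mathrm M^+,R)$ with $k$ alien constraints can be transformed in polynomial time into an equivalent QBF with at most $rk$ existential variables. If $R$ is definable by local and negative clauses, no existential variables are needed.*

The proof, in Section 3, uses a proof system whose steps are checked by the algorithm behind Theorem 1. Its refutations can be normalized to branch at most $rk$ times along any path. Section 4 gives the matching lower bounds.

**Theorem 4.** *Let $R$ be a temporal relation.*

1. *If $R$ is not preserved by $\pi\pi$, then $\mathrm{QCSP}_1(R)$ is coNP-hard.*
2. *If $R$ is OH and not preserved by $\mathrm{ray}$, then $\mathrm{QCSP}_1(R)$ is PSPACE-hard.*
3. *Suppose that $R$ is OH and preserved by $\mathrm{ray}$, but not definable by local and negative clauses. Then a QBF with $k$ existential variables can be transformed in polynomial time into an equivalent instance with $4k+2$ alien constraints.*

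Item 1 removes the OH assumption from Theorem 2, and its proof needs neither the arity reduction nor the case analysis of [11]. In item 2, a universal variable lets a single alien constraint stand in for many.

A QBF with $k$ existential variables is refuted by a strategy consisting of $2^k$ plays, so the problem is in coNP for logarithmic $k$. Combining this observation and padding with Theorems 1, 3 and 4 gives the classification.

**Theorem 5.** *Every OH relation $R$ is of exactly one of the following types.*

| Type | Condition on $R$ | Complexity of $\mathrm{QCSP}_k(R)$ |
|---|---|---|
| I | preserved by $\pi\pi$ | in P for all $k$ [11] |
| II | not of type I, definable by local and negative clauses | coNP-complete for all $k\ge1$ |
| III | not of type I or II, preserved by $\mathrm{ray}$ | coNP-complete for $1\le k=O(\log N)$; PSPACE-complete for $k\ge N^\varepsilon$, with any fixed $\varepsilon>0$ |
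| IV | not preserved by $\mathrm{ray}$ | PSPACE-complete for all $k\ge1$ |

All four types occur (Example 8). Type IV contains $\mathrm M^-$ and $\mathrm M^-_<$, although each has a tractable QCSP on its own [11, 5]. Type III shows that the unrestricted complexity does not determine the complexity with few alien constraints, unless coNP = PSPACE.

Our reductions borrow three ideas. Encoding a bit by two universal variables that compete for two values comes from [13, 11]. The midpoint argument in Lemma 19 and Section 4.3 is the Savitch-style recursion used for QCSPs in [12]. Lemma 20 follows the pattern of the extended quantified Horn formulas of [9].

## 2 Preliminaries

### 2.1 First-order structures

We write $[n]=\{1,\dots,n\}$. A *pp-formula* is built from atomic formulas using $\wedge$ and $\exists$, and a *qpp-formula* may also use $\forall$. Bringing a qpp-formula into prenex form does not duplicate constraints. We view a sentence as a game between an existential player (EP, she) and a universal player (UP, he).

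A relation on a finite set $X$ of variables is a set of assignments $t\colon X\to\mathbb Q$. It *entails* a formula if all its members satisfy that formula. An operation *preserves* a relation if the relation is closed under applying it coordinatewise. Preservation is inherited by pp-definable relations.

The *kernel* of $t$ is the equivalence relation "$t(a)=t(b)$", and its classes are the *classes* of $t$. We also read equivalence relations as conjunctions of equalities. If $t$ is constant on $K$, its value there is $t(K)$. An assignment $t'$ *refines* $t$ if $t(a)<t(b)$ implies $t'(a)<t'(b)$.

### 2.2 Temporal structures

Membership in a temporal relation depends only on the order type of an assignment. We may therefore *move* an assignment by any strictly increasing map, such as a translation. Let $\mathrm{lex}$ be an embedding of the lexicographically ordered set $\mathbb Q^2$ into $\mathbb Q$.

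The operation $\pi\pi$ sends $(x,y)$ to $x$ if $x\le0$ and to $e(y)$ otherwise, where $e$ is an increasing bijection from $\mathbb Q$ to $\mathbb Q_{>0}$. We use the following known facts.

**Proposition 6** (see [11, Propositions 8 and 9, Lemmas 10 and 11], and [4, 2]).

1. *A temporal relation is OH iff it is preserved by all injective binary operations that preserve $\le$.*
2. *A temporal relation is preserved by $\pi\pi$ iff it is defined by clauses*
$$x\ne y_1\vee\dots\vee x\ne y_m\vee x\ge z_1\vee\dots\vee x\ge z_\ell\qquad(m,\ell\ge0).\tag{1}$$
*It is moreover OH iff the clauses can be chosen with $\ell\le1$.*
3. *Local clauses have efficiently computable pp-definitions of linear length in $(\mathbb Q;\mathrm M^+)$.*

The formula $\forall z\,\mathrm M^+(x,y,z)$ defines $x\ne y$. Hence local clauses, $\le$, $\ne$ and $<$ can all be used without spending alien constraints.

**Definition 7.** Partition $\mathbb Q^2$ into
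$$P_-=\{(x,y)\mid x<0\text{ or }y\le0\},\qquad P_0=\{(0,y)\mid y>0\},\qquad P_+=\{(x,y)\mid x,y>0\}.$$
In the lexicographic order, $P_-$ and $P_+$ are dense and have no endpoints. The operation $\mathrm{ray}$ maps $P_-$ isomorphically onto $\mathbb Q_{<0}$, maps $P_0$ to $0$, and maps $P_+$ isomorphically onto $\mathbb Q_{>0}$.

This operation is surjective. It preserves $\le$, since $P_-$ is closed downwards and $P_+$ upwards in the product order. It preserves negative clauses, since pairs with the same image have the same first coordinate.

It also preserves $\mathrm M^+$, and hence all local clauses. To see this, let $s,t\in\mathrm M^+$ and $r=\mathrm{ray}(s,t)$ with $r(x)=r(y)$. If this value is nonzero, then $s$ and $t$ both satisfy $x=y$, hence $x\ge z$, and so does $r$. If it is zero, then $s(x)=s(y)=0\ge s(z)$, so $r(z)\le0$. Thus the three classes of OH relations that define types I–III are nested.

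**Example 8.** The relation $\mathrm M^+$ has type I. The relation $x_1\ne x_2\vee x_3\ne x_4$ has type II, as applying $\pi\pi$ to $(0,0,1,2)$ and $(1,2,0,0)$ shows. The relation
$$(x_1=x_2\Rightarrow x_3<x_4)\ \wedge\ \max(x_1,x_2)<\min(x_3,x_4)\tag{2}$$
has type III. It is preserved by $\mathrm{ray}$: if $x_1,x_2$ fall into $P_0$, then $x_3,x_4$ fall into $P_+$ and are ordered as in the first argument. It is not definable by local and negative clauses: any such clause violated by $(0,0,2,1)$ is violated by its member $(0,0,1,2)$ or by its member $(0,1,3,2)$.

Applying $\mathrm{ray}$ to $(0,0,1)$ and $(1,2,0)$ shows that $\mathrm M^-$ and $\mathrm M^-_<$ have type IV. For $\mathrm D$, use $(0,0,0)$ and $(1,2,0)$. Replacing $x_3<x_4$ by $x_3\le x_4$ in (2) also gives type IV, by $(0,0,1,1)$ and $(1,2,4,3)$.

**Lemma 9.** *Each of the following properties is inherited by qpp-definable relations: being OH, being OH and preserved by $\pi\pi$, and being preserved by $\mathrm{ray}$.*

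*Proof.* All three are preservation properties, so only a quantifier $\forall y$ needs attention. For $\mathrm{ray}$, use surjectivity. In the other two cases, distribute $\forall y$ over the clauses and discard trivial equalities and trivially true clauses. If the body equates $y$ with another variable, substitute that variable for $y$. Otherwise, replace the head by $\bot$ if it contains $y$. This keeps the OH form, and also the form (1) with $\ell\le1$. ∎

**Lemma 10.** *Let $S$ be a nonempty OH relation, and let $t$ satisfy every inequality $a\le b$ entailed by $S$.*

1. *If $S$ entails the kernel of $t$, then $t\in S$.*
2. *Some member of $S$ refines $t$.*

*Proof.* For item 1, take a defining clause whose body holds in $t$. Then $S$ entails the body. As $S\ne\emptyset$, the head is an inequality entailed by $S$, so it holds in $t$.

For item 2, let $q$ be an assignment that linearly extends the preorder of entailed inequalities and identifies only equivalent variables. Item 1 applies to $\mathrm{lex}(t,q)$. ∎

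## 3 Identifying the cases with short refutations

We begin the proof of Theorem 3 with a syntactic consequence of preservation by $\mathrm{ray}$. For a family $\mathcal K$ of sets of variables, let $R[\mathcal K]$ consist of those members of $R$ that are constant on every set in $\mathcal K$. The symbol $\lessdot$ always denotes one of the orders $<$ and $>$. Items 2 and 3 of the next lemma are needed only in Section 4.3.

**Lemma 11.** *Let $R$ be OH and preserved by $\mathrm{ray}$. Let $t\notin R$ satisfy all local and negative clauses entailed by $R$. Then there are a family $\mathcal K$ of classes of $t$, a class $K\in\mathcal K$, variables $u,l$ and an order $\lessdot$ such that:*

1. *$t(u)<t(l)$, while $R[\mathcal K]$ entails $l<u$;*
2. *some member of $R[\mathcal K]$ satisfies $v\lessdot u$ and $v\lessdot l$ for all $v\in K$;*
3. *some member of $R[\mathcal K\setminus\{K\}]$ satisfies the conditions of item 2 together with $u<l$.*

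*Proof.* Since $t$ satisfies the entailed negative clauses, $R[\mathcal K]$ is nonempty for every family $\mathcal K$ of classes of $t$. Since $t$ violates a defining clause of $R$, some $R[\mathcal K]$ entails an inequality $u\ge l$ with $t(u)<t(l)$. Choose such a $\mathcal K$ inclusion-minimal, and then choose $u,l$ with $t(u)$ as small as possible.

Some $K\in\mathcal K$ does not contain $u$, as otherwise $t$ violates an entailed local clause. Put $S=R[\mathcal K\setminus\{K\}]$. By minimality of $\mathcal K$, the assignment $t$ satisfies all inequalities entailed by $S$. Lemma 10 gives $t'\in S$ refining $t$.

*Case 1: $t(u)<t(K)$.* For any $s\in R[\mathcal K]$, consider $r=\mathrm{ray}(s-s(K),\,t'-t'(u))\in S$. It is $0$ on $K$, so $r\in R[\mathcal K]$, and $r(u)<0$. If $s(u)=s(l)$, then $t'(u)<t'(l)$ gives $r(u)<r(l)$, which is impossible. This proves item 1. Now $r(l)<r(u)<r(K)$ proves item 2.

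*Case 2: $t(K)<t(u)$.* Fix $v\in K$. By the choice of $u$, the relation $R[\mathcal K]$ entails neither $u\le v$ nor $l\le v$. Assign $0$ to the variables $z$ for which it entails $z\le v$, and $1$ to the others. Lemma 10 refines this to some $p\in R[\mathcal K]$ with $p(K)<p(u),p(l)$. This proves item 2.

Suppose that some $s\in R[\mathcal K]$ has $s(u)=s(l)$. We may assume $s(K)\ne s(u)$: otherwise replace $s$ by $\mathrm{ray}(s-s(K),\,p-p(K))$, which is $0$ on $u,l$ and negative on $K$. Take $\beta$ below all values of $t'$. Then $\mathrm{ray}(s-s(K),\,t'-\beta)$ lies in $R[\mathcal K]$ and satisfies $u<l$, a contradiction. This proves item 1.

Finally, in both cases, let $s$ witness item 2 and put $\chi=\operatorname{sign}(s-s(K))$. Both $\chi$ and $t$ satisfy the inequalities entailed by $S$, and hence so does $\mathrm{lex}(\chi,t)$. A member of $S$ refining it witnesses item 3. ∎

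We call a clause $E\Rightarrow w<u$ *strict*. Item 1 gives the following.

**Corollary 12.** *Every OH relation preserved by $\mathrm{ray}$ is definable by local, negative and strict clauses.*

The converse fails, as $\mathrm M^-_<$ shows. We will use $\mathrm{ray}$ once more, at the end of the proof of Lemma 16.

For the rest of this section, fix a definition of $R$ as in Corollary 12, without strict clauses if possible. Substitute it into a given instance to obtain
$$\Phi=Q_1v_1\dots Q_nv_n\,(\mu\wedge\sigma),$$
where $\mu$ consists of local clauses, and $\sigma$ of negative and strict clauses. Let $W$ be the set of variables $w$ such that $\sigma$ contains a clause with a head $w<u$. Then $|W|\le rk$.

Put $X_i=\{v_1,\dots,v_i\}$. Let $\Phi_i$ and $\Theta_i$ be the relations on $X_i$ defined by
$$Q_{i+1}v_{i+1}\dots Q_nv_n\,(\mu\wedge\sigma)\qquad\text{and}\qquad Q_{i+1}v_{i+1}\dots Q_nv_n\,\mu .$$
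By Lemma 9, $\Phi_i$ is preserved by $\mathrm{ray}$, and $\Theta_i$ is definable by local and negative clauses.

For an equivalence relation $E$ on $X_i$, write $a\le_Eb$ if $\Theta_i\wedge E$ entails $a\le b$. Write $a\le_ib$ if $\Theta_i$ alone entails it. Both conditions are decidable in polynomial time: apply Theorem 1 for $(\mathbb Q;\mathrm M^+,<)$ to the sentence $\exists X_i(\Theta_i\wedge E\wedge b<a)$.

**Definition 13.** For $w\in W$, define sets $L_i(w)\subseteq X_i$, starting from $L_n(w)=\{w\}$. If $v_i$ is existential and belongs to $L_i(w)$, put
$$L_{i-1}(w)=(L_i(w)\setminus\{v_i\})\cup\{l\in X_{i-1}\mid l\le_iv_i\}.$$
Otherwise put $L_{i-1}(w)=L_i(w)\setminus\{v_i\}$.

An equivalence relation $E'$ on $X_i$ is an *admissible extension* of its restriction $E$ to $X_{i-1}$ if $v_i$ is universal or $\Theta_i\wedge E$ entails $E'$. The extension $E^+$ in which $v_i$ forms its own class is always admissible.

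Informally, $L_i(w)$ collects unconditional lower bounds that $w$ has acquired after $i$ moves.

### 3.1 False instances

The proof system in Table 1 derives expressions $E\vdash\bot$ and $E\vdash w\lhd u$, where $E$ is an equivalence relation on some $X_i$, $w\in W$ and $u\in X_i$. Derivations are trees. A *refutation* is a derivation of $\emptyset\vdash\bot$, with $i=0$.

**Table 1.** The inference rules. In the first four, $E$ is on $X_i$. In the last two, it is on $X_{i-1}$.

| Rule | Conclusion | Premises and conditions |
|---|---|---|
| Axiom | $E\vdash w\lhd u$, resp. $E\vdash\bot$ | $i=n$, and $E$ implies the body of a clause of $\sigma$ with head $w<u$, resp. $\bot$ |
| Up | $E\vdash w\lhd u$ | $E\vdash w\lhd x$ and $x\le_Eu$ |
| Join | $E\vdash w\lhd u$ | $E\vdash w\lhd x$, $\;E\vdash c\lhd u$ and $x\in L_i(c)$ |
| Loop | $E\vdash\bot$ | $E\vdash w\lhd u$ and $u\in L_i(w)$ |
| Drop | $E\vdash H$ | $E'\vdash H$ for an admissible extension $E'$ of $E$, where $H$ is $\bot$ or $w\lhd u$ with $u\in X_{i-1}$ |
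| Univ | $E\vdash\bot$ | $E^+\vdash w\lhd u$, $\;v_i$ is universal, $L_i(w)\ne\emptyset$ and $v_i\in L_i(w)\cup\{u\}$ |

**Lemma 14.** *Let $E$ be on $X_i$. If $E\vdash\bot$ is derivable, then $\Phi_i\wedge E$ is unsatisfiable. If $E\vdash w\lhd u$ is derivable, then $\Phi_i\wedge E$ entails $l<u$ for every $l\in L_i(w)$.*

*Proof.* We use induction on derivations. The first four rules are immediate, because $\Phi_i\subseteq\Theta_i$.

For Drop, admissibility ensures that every solution of $\Phi_{i-1}\wedge E$ extends to a solution of $\Phi_i\wedge E'$. In this extension, every member of $L_{i-1}(w)$ is at most some member of $L_i(w)$.

For Univ, every extension of a solution of $\Phi_{i-1}\wedge E$ satisfies $\Phi_i\wedge E^+$. A strict inequality involving $v_i$ would thus hold for all values of $v_i$, which is impossible. ∎

Only Join has two premises. We call the variable $c\in W$ the *colour* of an application of Join.

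**Lemma 15.** *If a refutation exists, then there is one in which every branch has length $O(n)$ and contains at most $|W|$ applications of Join.*

*Proof.* We first observe:

(∗) If a derivation of $E\vdash w\lhd u$ contains a Join of colour $c$, then $E\vdash c\lhd u$ has a derivation with fewer Joins.

This follows by induction on the derivation. If the last rule is Up or Drop, apply the hypothesis to its premise and repeat the rule, whose conditions do not depend on $w$. Now let the last rule be Join. If its colour is $c$, take its second premise. If the Join of colour $c$ lies in the derivation of the second premise, apply the hypothesis there. Otherwise apply the hypothesis to the first premise and repeat the last Join.

Take a refutation with as few Joins as possible. Consider a Join in it, with premises $E\vdash w\lhd x$ and $E\vdash c\lhd u$. By (∗) and minimality, the derivation of the second premise contains no Join of colour $c$.

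Suppose that the derivation of the first premise contains one. Then (∗) gives $E\vdash c\lhd x$, and Loop gives $E\vdash\bot$. The successive restrictions of $E$ occur on the path to the root and are linked by admissible extensions. Applications of Drop therefore complete a refutation with fewer Joins, a contradiction.

So the colours on each branch are distinct. Each branch also contains $n$ applications of Drop or Univ and at most one of Loop. Since $|W|\le n$, merging consecutive applications of Up gives the length bound. ∎

### 3.2 True instances

**Lemma 16.** *If $\Theta_0$ is true and there is no refutation, then $\Phi$ is true.*

*Proof.* For $E$ on $X_i$, a *requirement* of $E$ is an inequality $l<u$ such that, for some $w$, we have $l\in L_i(w)$ and $E\vdash w\lhd u$ is derivable. Call an assignment $t$ on $X_i$ with kernel $E$ *safe* if:

- $t\in\Theta_i$;
- $E\vdash\bot$ is not derivable;
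- $t$ satisfies all requirements of $E$.

The empty assignment is safe by hypothesis. We prove by downward induction on $i$ that safe assignments on $X_i$ belong to $\Phi_i$. For $i=n$, this follows from the axioms.

Let $t$ be safe on $X_{i-1}$, with kernel $E$. Write $v=v_i$, and let $t_b$ extend $t$ by $v\mapsto b$. Suppose that $t_b\in\Theta_i$ and that its kernel $E'$ is admissible. By Drop, $E'\vdash\bot$ is not derivable, and $t_b$ satisfies all requirements of $E'$ that do not involve $v$. So only those involving $v$ need to be checked. If $b$ is a value of $t$, then Up replaces $v$ on the right-hand side by another variable in its class. In that situation only the requirements $v<u$ with $u\in X_{i-1}$ remain.

*Case 1: $v$ is existential.* We need one safe $t_b$. With $l,u$ ranging over $X_{i-1}$, put
$$\lambda=\max\{t(l)\mid l\le_iv\},\qquad\rho=\min\{t(u)\mid v\le_{E^+}u\},$$
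where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Since $t\in\Theta_{i-1}$, some $t_{b_0}$ lies in $\Theta_i$, and $\lambda\le b_0\le\rho$.

*Case 1.1: $\lambda=\rho$.* Let $l$ attain the maximum. Then $\Theta_i\wedge E$ entails $v=l$, so $t_\lambda$ lies in $\Theta_i$ and has an admissible kernel. If $v\in L_i(w)$, then $l\in L_{i-1}(w)$. Hence Drop turns each requirement $v<u$ into the requirement $l<u$ of $E$, and $t_\lambda$ is safe.

*Case 1.2: $\lambda<\rho$.* Let $b\in(\lambda,\rho)$ differ from all values of $t$. We claim that $t_b\in\Theta_i$. Take a local or negative defining clause of $\Theta_i$ whose body holds in $t_b$. The body is implied by $E^+$, so it holds in $t_{b_0}$. Hence the head is an inequality, and it holds in $t_b$ unless $v$ occurs on exactly one side. A head $u\ge v$ gives $v\le_{E^+}u$. A head $v\ge l$ forces the body to be trivial, by locality, and gives $l\le_iv$. Both hold by the choice of $b$, which proves the claim.

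By Loop and Drop, $v<v$ is not a requirement of $E^+$. The requirements $l<v$ and $v<u$ place further lower and upper bounds on $b$. These bounds are compatible, because $t$ is safe:

- $\lambda<t(u)$ follows from Drop and Definition 13;
- $t(l)<\rho$ follows from Up and Drop;
- $t(l)<t(u)$ follows from Join and Drop.

They thus leave a nonempty open interval. Any $b$ in it that is not a value of $t$ makes $t_b$ safe.

*Case 2: $v$ is universal.* Every $t_b$ lies in $\Theta_i$ and has an admissible kernel. We must show that all of them are safe. By Univ, no requirement of $E^+$ involves $v$. So if $b$ is not a value of $t$, then $t_b$ is safe, and $t_b\in\Phi_i$ by induction.

Now let $b$ be a value of $t$, and let $E'$ be the kernel of $t_b$. We first find some $s\in\Phi_i$ with kernel $E'$. Form a digraph on the classes of $E'$. It has a *weak* arc $[x]\to[y]$ whenever $x\le_{E'}y$ and $[x]\ne[y]$. It has a *strict* arc $[l]\to[u]$, possibly a loop, for each requirement $l<u$ of $E'$.

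There is no cycle of weak arcs, since $t_b\in\Theta_i$. Suppose that a cycle has the strict arcs $[l_j]\to[u_j]$ for $j\in[m]$, in this order, arising from expressions $E'\vdash w_j\lhd u_j$. Then $u_j\le_{E'}l_{j+1}$, with indices taken cyclically. Up and Join derive $E'\vdash w_1\lhd l_1$, and Loop derives $E'\vdash\bot$, which is impossible.

So the digraph is acyclic. A topological ordering gives an assignment $s$ with kernel $E'$ that satisfies all requirements. Lemma 10(1), applied to $\Theta_i\wedge E'$, gives $s\in\Theta_i$. Hence $s$ is safe, and $s\in\Phi_i$.

Suppose that $t_b$ violates a requirement $v<u$. The digraph has no loops, so $t(u)<b$. Take $b'$ above all values of $t$, so that $t_{b'}\in\Phi_i$. Then
$$\mathrm{ray}\big(s-s(v),\ t_{b'}-t(u)\big)\in\Phi_i .$$
This assignment is $0$ on the class of $v$, constant on every other class of $E'$, and negative on $u$. It therefore satisfies $E'$ and $u<v$, contradicting Lemma 14. ∎

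*Proof of Theorem 3.* Evaluate $\Theta_0$ using Theorem 1. If it is false, so is $\Phi$. Otherwise consider the following game. Starting from $\emptyset\vdash\bot$, the UP lists rule applications backwards until he reaches an axiom or a Join. At a Join, the EP selects one premise using one bit, and the UP continues from it. He wins if all his steps are legal and he reaches an axiom within $|W|$ Joins and within the length bound of Lemma 15.

A winning strategy for the UP unfolds into a refutation, and a refutation as in Lemma 15 gives a winning strategy. By Lemmas 14 and 16, he therefore wins iff $\Phi$ is false. His moves are strings of polynomial length, and the winner of a play can be computed in polynomial time. So the game is expressed by a polynomial-time computable QBF with $|W|\le rk$ existential variables. If there are no strict clauses, then $W=\emptyset$. ∎

## 4 Identifying the hard cases

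We now prove Theorem 4. For a variable $a$, an *$a$-test* is a monotone Boolean circuit whose inputs are equalities $a=v$.

**Lemma 17.** *Given an $a$-test $F$ and a variable $z$, a pp-definition of $F\Rightarrow a\ge z$ in $(\mathbb Q;\mathrm M^+)$ can be computed in polynomial time.*

*Proof.* Represent an input $a=v$ by $v$, and every other gate by a new variable $h\ge a$. For an AND gate $h$ with inputs $h_1,\dots,h_m$, add the clause $(\bigwedge_ja=h_j)\Rightarrow a\ge h$. For an OR gate, add $a=h_j\Rightarrow a\ge h$ for each $j$. For the output $h$, add $a=h\Rightarrow a\ge z$. All these clauses are local, and they force every true gate to equal $a$. Conversely, if $F\Rightarrow a\ge z$ holds, give each new variable the value $a$ if its gate is true and $a+1$ otherwise. ∎

Three of the reductions below share the following encoding. Each Boolean variable $z$ is represented by a pair $\hat z=(z^0,z^1)$ of universal variables. Let $f$ and $c$ be variables with different values, and put
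$$F=\bigwedge_z(f=z^0\vee f=z^1).$$
For a circuit $\chi$, let $\chi_c$ be the $c$-test obtained by pushing negations to the inputs and replacing $z$ by $c=z^1$ and $\neg z$ by $c=z^0$.

The UP *encodes* the value $\varepsilon$ for $z$ by playing $z^\varepsilon=c$ and $z^{1-\varepsilon}=f$. If he encodes a whole assignment $\alpha$, then $F$ is true and $\chi_c$ has the value $\chi(\alpha)$.

In an arbitrary play, call $\varepsilon$ *compatible* with $\hat z$ if $z^\varepsilon=c$ or $z^{1-\varepsilon}\ne c$. A compatible value always exists. When $F$ holds, compatibility implies $z^{1-\varepsilon}\ne c$. Monotonicity then gives:

(†) If all values of $\alpha$ are compatible and $\chi(\alpha)$ is false, then $F\wedge\chi_c$ is false.

### 4.1 One constraint and coNP

*Proof of Theorem 4(1).* Let $R$ be a relation on $X$. By Proposition 6, some $t\notin R$ satisfies all clauses (1) entailed by $R$. Let $K_1,\dots,K_m$ be the classes of $t$ in increasing order. The statement "$K_j$ is constant and lies strictly below all later classes" is the negation of a clause (1), and it holds in $t$. Hence it holds in some $p_j\in R$.

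Fix rationals $c_1<\dots<c_m$. Call $J\subseteq[m]$ *feasible* if some member of $R$ is at least $c_j$ on $K_j$ for every $j\in[m]$, and equal to $c_j$ on $K_j$ for every $j\in J$. This does not depend on the rationals chosen, and subsets of feasible sets are feasible.

The set $[m]$ is infeasible, since $t\notin R$. Each singleton $\{j\}$ is feasible: move $p_j$ so that $K_j$ is at $c_j$, all larger values exceed $c_m$, and, if $j>1$, all smaller values exceed $c_{j-1}$. So a minimal infeasible set $J$ contains two distinct indices $i,i'$.

Given a CNF formula $\psi$, use the encoding with $f=c_i$ and $c=c_{i'}$. Put $F_i=F$ and $F_{i'}=\psi_c$, and let $F_j$ be constantly true for the other $j\in J$. Take the prefix $\exists c_1\dots c_m\,\forall(\hat z)_z\,\exists X$ and the constraints
$$R(X),\qquad c_1<\dots<c_m,\qquad v\ge c_j\ \ (j\in[m],\,v\in K_j),\qquad F_j\Rightarrow c_j\ge v\ \ (j\in J,\,v\in K_j).$$
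By minimality of $J$, the UP wins iff he can make $F\wedge\psi_c$ true. By the encoding and (†), he can do so iff $\psi$ is satisfiable. ∎

### 4.2 One constraint and PSPACE

We give two reductions and then show that one of them always applies. Both start from a sentence
$$\Psi=\exists x_1\forall x_2\dots\exists x_{2n-1}\forall x_{2n}\,\psi$$
with $\psi$ in CNF. A binary word is *winning* if $\Psi$ is true after the word is substituted for the initial variables.

The first reduction uses one alien constraint for many pairs of variables at once.

**Lemma 18.** *For $0\le p,q\le n$, let $A_p$ be an $a_p$-test and $B_q$ a $b_q$-test. Then*
$$\bigwedge_{p,q}\big(A_p\wedge B_q\Rightarrow a_p<b_q\big)\tag{3}$$
*has a polynomial-time computable qpp-definition in $(\mathbb Q;\mathrm M^+,\mathrm M^-_<)$ with one occurrence of $\mathrm M^-_<$.*

*Proof.* By Lemma 17, we may use the formula
$$\forall x\,\exists y,z\ \Big(\mathrm M^-_<(x,y,z)\wedge y\ge x\wedge\bigwedge_p(A_p\wedge a_p=x\Rightarrow a_p\ge y)\wedge\bigwedge_q(B_q\Rightarrow b_q\ge z)\Big).$$
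If $A_p$ and $B_q$ hold, then the choice $x=a_p$ forces $y=x$, and hence $a_p<z\le b_q$.

Conversely, assume (3). Let $z$ be the least $b_q$ with $B_q$ true, or $x+1$ if there is none. Put $y=x$ if $x=a_p$ for some $p$ with $A_p$ true, and $y=x+1$ otherwise. All conjuncts are then satisfied. ∎

**Lemma 19.** *$\mathrm{QCSP}_1(\mathrm M^-_<)$ is PSPACE-hard.*

*Proof.* Let $Y_h=\{y^0_{h,j},y^1_{h,j}\mid j\in[2h]\}$, and take the prefix
$$\exists a_0,b_0\ \ \exists a_1,b_1\,\forall Y_1\ \dots\ \exists a_n,b_n\,\forall Y_n .$$
The idea is that the UP writes the history of the Boolean game on $Y_h$, where one $a$-variable and one $b$-variable read it together. In each round one of the two readers is replaced, and the other checks that the history is copied correctly.

For $\alpha\in\{0,1\}^{2i}$, let $p(\alpha)$ be the largest $h\in[i]$ with $\alpha_{2h-1}=1$, and let $q(\alpha)$ be the largest with $\alpha_{2h-1}=0$. Each is $0$ if there is no such $h$. We say that:

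- $a_p$ *reads* $\alpha$ if $p=p(\alpha)$ and $a_p=y_{h,j}^{\alpha_j}$ whenever $p\le h\le i$ and $j\in[2h]$;
- $b_q$ *reads* $\alpha$ if $q=q(\alpha)$ and $b_q=y_{h,j}^{1-\alpha_j}$ whenever $q\le h\le i$ and $j\in[2h]$.

The empty word is read exactly by $a_0$ and $b_0$. We need three properties.

(i) A variable of index less than $i$ that reads a word of length $2i$ also reads its prefix of length $2i-2$.

(ii) If $a_p$ and $b_q$ have different values and read words $\alpha$ and $\beta$ of length $2i$, then $\alpha=\beta$. Indeed, $y_{i,j}^{\alpha_j}$ and $y_{i,j}^{1-\beta_j}$ must be different variables.

(iii) If the $a$- and $b$-variables have pairwise different values, at most two of them read a word of length $2i$. Indeed, for $i\ge1$ each reader equals $y_{i,1}^0$ or $y_{i,1}^1$.

Let $A_p$ state that $a_p$ reads a word of length $2n$ that falsifies $\psi$. Let $B_q$ state that $b_q$ reads a word of length $2n$. These are tests of polynomial size. Requiring that $p(\alpha)=p$ and that $\alpha$ falsifies a given clause restricts each bit $\alpha_j$ separately, to some set $D_j\subseteq\{0,1\}$. Thus $A_p$ is the disjunction, over the clauses of $\psi$, of
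$$\bigwedge_{j\in[2n]}\ \bigvee_{\varepsilon\in D_j}\ \bigwedge_{\max(p,\,j/2)\le h\le n}a_p=y^\varepsilon_{h,j}.$$
The test $B_q$ is obtained in the same way, without the clauses.

The constraints of the instance are (3) and $b_i<a_i$ for $0\le i\le n$.

*Suppose that $\Psi$ is false.* After round $i$, the UP maintains a non-winning word $\alpha$ of length $2i$ that is read by variables $a_p>b_q$. Let the EP play $b_{i+1}<a_{i+1}$. Then $a_{i+1}>b_q$ or $a_p>b_{i+1}$. The UP appends $1$ to $\alpha$ if the former holds, and $0$ otherwise. He then appends a bit that keeps the word non-winning. Calling the result $\alpha'$, he plays
$$y_{i+1,j}^{\alpha'_j}=a_{p(\alpha')},\qquad y_{i+1,j}^{1-\alpha'_j}=b_{q(\alpha')} .$$
This preserves the invariant. After round $n$, the invariant contradicts (3).

*Suppose that $\Psi$ is true.* The EP keeps all her values distinct. She maintains that, after round $i$, every word of length $2i$ read by variables $a_p>b_q$ is winning. Call a variable *active* if it reads a word of length $2i$. She chooses $b_{i+1}<a_{i+1}$ as follows.

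*Case 1: all active $a$-variables lie below all active $b$-variables.* She places both new values strictly between the two groups.

*Case 2: there are active variables $a_p>b_q$.* By (ii) and (iii), no other variable is active, and there is exactly one word $\alpha$ of length $2i$ that either of them reads. It is winning by the invariant. If $\alpha1$ is winning, she places both new values above $a_p$. Otherwise $\alpha0$ is winning, and she places both below $b_q$.

To verify the invariant, let a word $\alpha'$ of length $2i+2$ be read by variables $a_{p'}>b_{q'}$. Exactly one of $p',q'$ equals $i+1$. By (i), the other reader was active and reads the prefix of $\alpha'$ of length $2i$. This is impossible in Case 1. In Case 2 that prefix is $\alpha$. Placing the new values above $a_p$ excludes $q'=i+1$, so $\alpha'$ extends $\alpha1$. Placing them below $b_q$ excludes $p'=i+1$, so $\alpha'$ extends $\alpha0$. Either way, $\alpha'$ is winning.

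If $A_p$ and $B_q$ hold at the end, then by (ii) the variables $a_p$ and $b_q$ read a common word that falsifies $\psi$. The invariant gives $a_p<b_q$, so (3) holds. ∎

The second reduction uses the alien constraint to carry one bit from one value to another. A temporal relation $T(f,g,c,e)$ is a *relay* if, for some order $\lessdot$ and all $f\lessdot c$:

- $T(f,f,c,e)$ holds iff $e=c$;
- for every $g>f$, there is $e\ne c$ such that $T(f,g,c,e)$ holds.

**Lemma 20.** *If $T$ is a relay, then $\mathrm{QCSP}_1(T)$ is PSPACE-hard.*

*Proof.* Take the prefix
$$\exists f,c,d_0\ \ \exists d_1^0,d_1^1\,\forall\hat x_1,\hat x_2\ \dots\ \exists d_n^0,d_n^1\,\forall\hat x_{2n-1},\hat x_{2n}\ \ \exists g,e .$$
The constraints are $f\lessdot c$, $\;d_0>c$, $\;d_i^\varepsilon\ge c$, $\;g\ge f$, $\;F\Rightarrow f\ge g$, $\;T(f,g,c,e)$, and the following implications for $\varepsilon\in\{0,1\}$ and $i\in[n-1]$:
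$$\begin{aligned}
c=e=d_1^0=d_1^1\ &\Rightarrow\ c\ge d_0,\\
c=e=x_{2i-1}^\varepsilon=d_{i+1}^0=d_{i+1}^1\ &\Rightarrow\ c\ge d_i^\varepsilon,\\
(c=e=x_{2n-1}^\varepsilon)\wedge(\neg\psi)_c\ &\Rightarrow\ c\ge d_n^\varepsilon .
\end{aligned}\tag{4}$$

*Suppose that $\Psi$ is false.* In round $i$, the UP picks $\varepsilon_i$ with $d_i^{\varepsilon_i}>c$ if possible, and an arbitrary $\varepsilon_i$ otherwise. He encodes $\varepsilon_i$ for $x_{2i-1}$ and his winning reply for $x_{2i}$.

Assume that all constraints hold at the end. Then $g=f$ and $e=c$, and $(\neg\psi)_c$ is true. So $d_n^{\varepsilon_n}=c$, and the choice of $\varepsilon_n$ gives $d_n^0=d_n^1=c$. Repeating this argument downwards through (4) gives $c\ge d_0$, a contradiction.

*Suppose that $\Psi$ is true.* The EP chooses $f\lessdot c<d_0$ and follows a winning strategy for $\Psi$, taking any compatible value as the reply for $x_{2i}$. When the strategy prescribes $\varepsilon_i$ for $x_{2i-1}$, she plays $d_i^{\varepsilon_i}>c=d_i^{1-\varepsilon_i}$. If the UP then plays $x_{2i-1}^{\varepsilon_i}\ne c$, she stops the simulation and sets all later $d$-variables to $c$.

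If $F$ is false at the end, she picks $g>f$ and $e\ne c$ satisfying $T$, and all bodies in (4) fail. Otherwise she picks $g=f$ and $e=c$. The first implication holds because $d_1^{\varepsilon_1}>c$. The only other heads that fail are $c\ge d_i^{\varepsilon_i}$ for rounds $i$ of the simulation. The body of such an implication requires $x_{2i-1}^{\varepsilon_i}=c$, in which case the simulation was not stopped in round $i$. For $i<n$, the body then fails because $d_{i+1}^{\varepsilon_{i+1}}>c$. For $i=n$, it fails by (†). ∎

**Lemma 21.** *If $R$ is OH and not preserved by $\mathrm{ray}$, then $\mathrm M^-_<$ or some relay has a qpp-definition in $(\mathbb Q;\mathrm M^+,R)$ with one occurrence of $R$.*

*Proof.* Let $R$ be a relation on $X$, and take $s,t\in R$ with $r=\mathrm{ray}(s,t)\notin R$. Let $\mathrm{ray}^\circ$ be an injective operation that orders $P_-<P_0<P_+$, and each part lexicographically. It preserves $\le$, so $r^\circ=\mathrm{ray}^\circ(s,t)$ lies in $R$.

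The assignment $r^\circ$ refines $r$, and their order types differ only within $C=r^{-1}(0)$. In particular, $C\ne\emptyset$. The assignment $s$ satisfies the kernel of $r$, and $s(C)=0$.

Take a defining clause of $R$ violated by $r$. Its body holds in $s$, so its head is an inequality $u\ge l$, and
$$r(u)<r(l),\qquad s(u)\ge s(l).$$
Let $S_0$ be $R$ together with all equalities that $r$ satisfies outside $C$. Call an assignment *flat* if it is constant on $C$. Then $S_0$ contains $r^\circ$ and the flat assignment $s$, and all its flat members satisfy $u\ge l$.

By adding order constraints to $S_0$, we obtain a relation $S$ that contains $s$ and $r^\circ$ and satisfies one of the following conditions.

(A) All flat members $p$ of $S$ have $p(u)\ge p(C)$, and $r(u)<0$.

(B) All flat members $p$ of $S$ have $p(u)=p(l)$, and one of them has $p(u)\ne p(C)$.

The case $r(u)=0$ cannot occur, since it would give $s(u)=0<s(l)$. Three cases remain.

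- If $r(u)<0=r(l)$, then $S=S_0$ satisfies (A).
- If $r(u)<0<r(l)$, add $v<l$ for all $v\in C$. This gives (A).
- If $r(u)$ and $r(l)$ have the same sign, then the lexicographic order gives $s(u)\le s(l)$. Add $u\le l$, so that all flat members satisfy $u=l$. Either (B) holds, or all flat members $p$ have $p(u)=p(C)$. In the latter case $s(u)=0$, so $r(u)<0$ and (A) holds.

Let $\theta(x,y)$ be the formula $S(X)\wedge\bigwedge_{v\in C}\big(v\ge x\wedge\mathrm M^+(x,y,v)\big)$. If $x=y$, it fixes the variables of $C$ at $x$. Otherwise it only bounds them from below by $x$.

Under (A), the formula $\exists X\,(\theta(x,y)\wedge u<z)$ defines $\mathrm M^-_<$. For $x=y$, it implies $x\le u<z$. For $x=y<z$, move $s$ so that $C$ is at $x$ and $u<z$. For $x\ne y$, move $r^\circ$, in which $u$ lies below all of $C$, so that $u<z$ and $C$ lies above $x$.

Under (B), let $p$ be the flat member given there, and choose $\lessdot$ with $p(C)\lessdot p(u)$. Define $T(f,g,c,e)$ by $\exists X\,(\theta(f,g)\wedge u=c\wedge l=e)$, and let $f\lessdot c$. Then $T(f,f,c,e)$ implies $e=c$, and moving $p$ gives $T(f,f,c,c)$. The member $\mathrm{lex}(p,r^\circ)$ of $S$ satisfies $u<l$ and $v\lessdot u$ for all $v\in C$. It can be moved so that $u=c$ and $C$ lies above $f$. Hence $T$ is a relay. ∎

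*Proof of Theorem 4(2).* Substitute the definition from Lemma 21 into the instances of Lemma 19 or Lemma 20. ∎

### 4.3 Four constraints per existential quantifier

*Proof of Theorem 4(3).* Let $R$ be a relation on $X$. It is not definable by local and negative clauses, so Lemma 11 applies and gives $\mathcal K,K,u,l$ and $\lessdot$. For an $f$-test $G$, consider the formula
$$\exists X\ \Big(R[\mathcal K\setminus\{K\}](X)\wedge a\le l\wedge u\le b\wedge\bigwedge_{v\in K}\big(v\ge f\wedge(G\Rightarrow f\ge v)\big)\Big).$$
It uses one alien constraint. We claim that it is equivalent to $G\Rightarrow a<b$ whenever $f\lessdot a$ and $f\lessdot b$.

If $G$ is true, item 1 of Lemma 11 gives $a\le l<u\le b$. Conversely, if $a<b$, move the assignment from item 2 so that $K$, $l$ and $u$ are at $f$, $a$ and $b$. If $G$ is false, move the assignment from item 3 so that $u\le b$, $l\ge a$ and $K$ lies above $f$. This proves the claim.

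Now let $\Psi=\forall Z_0\exists x_1\forall Z_1\dots\exists x_k\forall Z_k\,\psi$, where the $Z_i$ are blocks of variables and $\psi$ is a circuit. Take the prefix
$$\exists f,c,a_0,b_0\,\forall\hat Z_0\ \ \exists m_1\forall\hat x_1\exists a_1,b_1\forall\hat Z_1\ \dots\ \exists m_k\forall\hat x_k\exists a_k,b_k\forall\hat Z_k\ \ \exists m .$$
Require $f\ne c$ and $b_0<a_0$. Confine $m$ and all $a_i,b_i,m_i$ to the open half-line $H=\{v\mid f\lessdot v,\ c\lessdot v\}$. Then add the following $4k+2$ implications, each at the cost of one alien constraint:
$$\begin{aligned}
c=x_i^0&\Rightarrow a_{i-1}<a_i,&\qquad c=x_i^0&\Rightarrow b_i<m_i,\\
c=x_i^1&\Rightarrow m_i<a_i,&c=x_i^1&\Rightarrow b_i<b_{i-1},\\
F&\Rightarrow a_k<m,&(\neg\psi)_c&\Rightarrow m<b_k .
\end{aligned}$$

*Suppose that $\Psi$ is false.* The UP encodes $x_i=0$ if $m_i<a_{i-1}$, and $x_i=1$ otherwise. On the blocks $Z_i$, he encodes his winning replies. By induction, the constraints force $b_i<a_i$ for all $i$. At the end both $F$ and $(\neg\psi)_c$ are true, which requires $a_k<m<b_k$. So he wins.

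*Suppose that $\Psi$ is true.* The EP can always satisfy the four implications of round $i$ by taking $a_i$ large and $b_i$ small within $H$. Thus she wins as soon as the UP plays $x_i^0=x_i^1=c$, since $F$ is then false. Assume that he never does so. Then she also wins once $a_i<b_i$: she can keep this inequality in later rounds by placing $m_{i+1}$ between $a_i$ and $b_i$.

Until then, she follows a winning strategy for $\Psi$, reading compatible values for the blocks $Z_i$. When it prescribes $\varepsilon$ for $x_i$, she plays $m_i<b_{i-1}$ if $\varepsilon=0$, and $m_i>a_{i-1}$ if $\varepsilon=1$. If the UP answers with $x_i^\varepsilon\ne c$, then only the implications for $1-\varepsilon$ can apply, and she satisfies them with $a_i<b_i$. Otherwise $\varepsilon$ is compatible, and she continues the simulation. If it lasts to the end, then $F$ or $(\neg\psi)_c$ is false by (†), and a suitable $m$ exists. ∎

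## 5 Open questions

Theorem 5 fixes the base relation $\mathrm M^+$ and requires the alien relation to be OH. Each restriction leaves a question.

*Question 1.* Which complexities does $\mathrm{QCSP}_1(R)$ take for temporal relations $R$ outside OH? By Theorem 4(1), tractability requires preservation by $\pi\pi$, unless P = NP.

*Question 2.* What is the classification when $\mathrm M^+$ is replaced by a guarded Ord-Horn structure [5]? In particular, can two alien constraints then be harder than one?
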